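# The Exact Affine Scaling Algorithm for Nonconvex Analytic Programming: Bounded Iterates Converge Below the Sharp Radius $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the affine scaling algorithm in which each iterate is a global minimizer of the objective function over the feasible part of the Dikin ellipsoid of fixed radius $\beta$ around the previous iterate. The objective function and the constraints may be arbitrary real analytic functions, and neither convexity nor nondegeneracy is assumed. For $\beta<1/\sqrt2$ we prove that every bounded infinite sequence of iterates has finite length. Its objective values approach their limit like $c\,\theta^k$, and its limit point satisfies the Karush–Kuhn–Tucker (KKT) conditions in the asymptotic sense. Under constraint qualifications that always hold for linear constraints of full rank, the dual estimates converge to KKT multipliers. For every $\beta\in(1/\sqrt2,1)$ we give a quartic polynomial in three variables with bounded iterates that do not converge. The analysis applies a weighted form of Tsuchiya's local Karmarkar potential function recursively.

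## 1 Introduction

The affine scaling (AS) algorithm goes back to Dikin [5]. Its second order form was studied for quadratic programming (QP) by Ye and Tse [22]. It moves from a strictly feasible point $x$ to a minimizer of the objective function over the feasible points $x'$ with $\|X^{-1}(x'-x)\|\le\beta$. These ellipsoids collapse near the boundary, and the basic question is whether the method nevertheless converges to a stationary point on degenerate problems. For linear programming, Tsuchiya [19] answered it by means of the local Karmarkar potential function. For convex QP, Sun [17] obtained convergence with a very small radius that depends on the data. Monteiro and Tsuchiya [15] obtained it for every $\beta\le2/3$, and for every $\beta<1$ in the journal version of their paper.

Much less is known beyond convex QP. Monteiro and Wang [16] treat a trust region variant for convex and concave functions under primal nondegeneracy and a condition on the Hessian. For nonconvex QP, Ye [21] and Bonnans and Bouhtou [3] use nondegeneracy assumptions. Tseng [18] showed without them that the objective values diverge or converge linearly. He proved convergence of the iterates to a stationary point for box constraints and "rank dominant" Hessians.

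The usual tool for nonconvex analytic problems is the Kurdyka–Łojasiewicz inequality [12]. It does not apply directly here, because the boundary is infinitely far away in the Dikin metric. The recent framework of Chen, Fan and So [4] covers Bregman methods whose kernel has a closed domain, and their Example 2 shows that the underlying inequality fails for the logarithmic barrier already when $f(x)=x$.

This paper treats general analytic, and even nonsmooth subanalytic, objective functions and constraints. Suppose that $\beta<1/\sqrt2$ and that the sequence of iterates is bounded and infinite. We prove the following.

- The sequence has finite length. It converges to an asymptotically stationary point, and the objective values converge at an exact geometric rate $\theta$ (Theorem 4.2).
- For smooth data satisfying constraint qualifications, the dual estimates converge to KKT multipliers (Theorem 5.1).
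- For linear constraints and a $C^2$ objective function, the dual limit is the analytic center of the multiplier set, the weak second order necessary condition holds, and $\theta\le1-\beta/\sqrt n$ (Theorem 5.2).

The constant $1/\sqrt2$ cannot be increased (Theorem 6.1). For convex QP and $\beta<1/\sqrt2$, we also show that the iterates converge to a maximally complementary solution whenever an optimal solution exists (Corollary 5.3). In this range of radii, that settles the first two questions posed at the end of [15].

We assume throughout that the ellipsoidal subproblems are solved exactly. They are tractable for linearly constrained QP, convex or not, and they are convex when the problem is. In general they may be hard, and the algorithm is then an idealized trust region method, like the ball-proximal method of [9].

The proof has two main steps. In logarithmic coordinates all Dikin ellipsoids are translates of one set, which is strongly convex when $\beta<1/\sqrt2$. We first show that the iterates escape to infinity in these coordinates along a definite direction. This direction replaces the partition of variables in [15]. Like that partition, it is selected by a minimality property and determines a potential function. We then show that the motion transversal to this direction is again an approximate steepest descent, now for the potential function and in one dimension fewer. Induction on the dimension finishes the proof.

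Besides [15, 19], the analysis owes much to the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [13]. From it we take the use of characteristic exponents and of a control function made monotone by a small power term. Limiting directions at infinity are studied in [6, 8] for continuous gradient trajectories, and in [10] for convex functions. A limiting direction alone does not control the variables that stay away from zero, which is why the induction is needed.

Section 2 describes the algorithm and the tools. Section 3 proves convergence of abstract sequences that satisfy a local assumption, and Section 4 verifies that assumption for the AS algorithm. Section 5 deals with the dual estimates, and Section 6 contains the example. Two geometric lemmas are proved in the Appendix.

We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $X$ for $\mathrm{diag}(x)$. The functions $\exp$ and $\log$ act on vectors componentwise. The letters $c$ and $C$ denote positive constants that do not depend on the iteration index and may change from line to line. Finitely many initial terms of a sequence are discarded whenever convenient.

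## 2 Notation and preliminary results

This section introduces the class of problems and the algorithm, and collects the facts about definable sets and convex bodies that we need. The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal M,\ x\ge0, \tag{1}$$

where $\mathcal M\subseteq\mathbb R^n$. Let $\mathcal P^{++}=\{x\in\mathcal M\mid x>0\}$.

We call a set or a map *definable* if it is definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$. This means that it is described by a first order formula built from polynomials, restrictions of analytic functions to compact boxes, and the powers $t^r$ with $t>0$ and $r\in\mathbb R$. Semialgebraic sets and bounded subanalytic sets are definable. So are $\exp$ and $\log$ on compact subintervals of their domains. The structure is o-minimal and polynomially bounded, which gives the following facts [7, 14].

**Proposition 2.1**

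*(a) If a definable set $S\subseteq\mathbb R\times\mathbb R^p$ has a nonempty fiber over every $t\in(0,t_0)$, then it contains the graph of a definable map on $(0,t_0)$.*

*(b) Let $\phi$ be a definable function on an interval. After finitely many points are removed, $\phi$ is $C^1$ and $\phi'$ has constant sign ($+$, $0$ or $-$) on each remaining interval.*

*(c) A definable function $\phi$ on $(0,t_0)$ either vanishes near $0$, or there is $r\in\mathbb R$ such that $\phi(t)/t^r$ has a finite nonzero limit and $t\phi'(t)/\phi(t)\to r$ as $t\downarrow0$.*

In particular, a definable function that tends to $0$ as $t\downarrow0$ is $O(t^\epsilon)$ for some $\epsilon>0$, and $\phi=O(t^r)$ implies $\phi'=O(t^{r-1})$.

**Assumption 2.2** *Problem (1) satisfies the following conditions:*

*(A) $\mathcal M$ is closed and definable, and $\mathcal P^{++}\neq\emptyset$;*

*(B) on $\mathcal P^{++}$, the function $f$ is real valued, definable, lower semicontinuous and bounded below.*

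This assumption is in force throughout. For $x\in\mathcal P^{++}$ let

$$\mathcal E(x)=\{x'\in\mathcal M\mid\|X^{-1}(x'-x)\|\le\beta\}.$$

For $\beta<1$ this is a compact subset of $\mathcal P^{++}$.

**Algorithm AS:** Choose $x^0\in\mathcal P^{++}$ and $\beta\in(0,1)$. For $k=0,1,\dots$:

**step 1:** let $x^{k+1}$ be any optimal solution of
$$\min\{f(x)\mid x\in\mathcal E(x^k)\}; \tag{2}$$

**step 2:** if $f(x^{k+1})=f(x^k)$, stop.

If the algorithm stops, then $x^k$ is a local minimizer of (1). From now on we suppose that it does not stop, and we put

$$f^*=\lim_k f(x^k),\qquad\rho_k=f(x^k)-f^*>0 .$$

Suppose that $\mathcal M=\{x\mid g(x)=0\}$, that $f$ and $g$ are real analytic on $\mathbb R^n$, and that the iterates are bounded. We may then intersect $\mathcal M$ with a compact box whose interior contains all the sets $\mathcal E(x^k)$. The iterates are unchanged and Assumption 2.2 holds, so our results cover this case. Inequality constraints can be included through slack variables.

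For $x\in\mathcal P^{++}$, let $\hat\partial f(x)$ be the set of vectors $s$ such that

$$f(x')\ge f(x)+s^T(x'-x)-o(\|x'-x\|)\quad\text{as }x'\to x,\ x'\in\mathcal M .$$

For a smooth $f$ and constraints $Ax=b$, these are the dual slack vectors $\nabla f(x)-A^Ty$.

The gauge $\gamma$ of a compact convex neighborhood of $0$ in $\mathbb R^p$ is called *round* if it is $C^\infty$ away from $0$ and the kernel of $\nabla^2\gamma(d)$ is $\mathbb Rd$ for every $d\ne0$. It need not be symmetric. Let

$$\sigma(q)=\max\{-q^Td\mid\gamma(d)\le1\}.$$

For $q\neq0$ the maximizer $\nu(q)$ is unique and depends continuously on $q$, and $q=-\sigma(q)\nabla\gamma(\nu(q))$. We set $\nu(0)=0$. The next two lemmas are proved in the Appendix.

**Lemma 2.3** *Let $\gamma$ be a round gauge.*

*(a) There are $c,C>0$ such that, whenever $q\neq0$ and $\gamma(d)=1$,*
$$c\|d-\nu(q)\|^2\le1+q^Td/\sigma(q)\le C\|d-\nu(q)\|^2 .$$

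*(b) Let $\gamma(\bar\nu)=1$. Equip $W=\{w\mid\nabla\gamma(\bar\nu)^Tw=0\}$ with the norm $|w|=(w^T\nabla^2\gamma(\bar\nu)w)^{1/2}$. There is $C_0>0$ such that, for $w,w'\in W$ and $d=\lambda\bar\nu+w$,*
$$|w'|\le|w|-C_0(\gamma(d)-\lambda)\ \Longrightarrow\ \gamma(\lambda\bar\nu+w')\le\gamma(d).$$

**Lemma 2.4** *If $\beta<1/\sqrt2$, then $\{d\mid\|\exp d-\mathbf 1\|\le\beta\}$ is the unit ball of a definable round gauge $\gamma_\beta$.*

Thus $\mathcal E(x)$ consists of the points $x'\in\mathcal P^{++}$ with $\gamma_\beta(\log x'-\log x)\le1$.

## 3 Convergence under a local assumption

We now set Algorithm AS aside and study an abstract sequence $(z^k,F_k)$ in $\mathbb R^p\times\mathbb R$. The reader may think of $z^k=\log x^k$ and $F_k=\log\rho_k$. The generality is needed because the analysis produces a new sequence of the same type in dimension $p-1$.

A set $\Lambda$ of triples $(z,F,q)\in\mathbb R^p\times\mathbb R\times\mathbb R^p$ is *tame* if the triples $(\exp z,\exp F,q)$ form a definable set. An *arc* of $\Lambda$ is a map $t\mapsto(z(t),F(t),q(t))\in\Lambda$, $0<t<t_0$, such that $(\exp z,\exp F,q)$ is definable in $t$ and $F(t)\to-\infty$ as $t\downarrow0$. By Proposition 2.1(c), every arc has an *exponent* $a\in\mathbb R^p$ such that, as $t\downarrow0$,

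$$\dot z/\dot F\to a,\qquad z-aF\text{ converges},\qquad\dot z,\ \dot F=O(1/t). \tag{3}$$

A tame set is a *gradient set* if there is $\epsilon>0$ such that every arc satisfies

$$|\dot F-q^T\dot z|\le(1+\|q\|)\,e^{\epsilon F}\,|\dot F|\quad\text{for all small }t. \tag{4}$$

Since real powers are definable, these notions are invariant under linear changes of coordinates $z\mapsto Tz$, $q\mapsto T^{-T}q$.

**Lemma 3.1** *Let $\Lambda$ be a gradient set.*

*(a) For every $m\in\mathbb R^p$ there is $K>0$ such that $\|q-m\|\ge1/K$ for all $(z,F,q)\in\Lambda$ with $F\le-K$ and $|F-m^Tz|\ge K$. In particular, taking $m=0$, $q$ is bounded away from $0$ when $F$ is sufficiently negative.*

*(b) For every $a\in\mathbb R^p$ there is $\epsilon>0$ such that $|a^Tq-1|\le(1+\|q\|)e^{\epsilon F}$ for all $(z,F,q)\in\Lambda$ with $F\le-1/\epsilon$ and $\|z/F-a\|\le\epsilon$.*

**Proof.** If (a) fails, then for every $t\in(0,1)$ some triple satisfies $F\le\log t$, $|F-m^Tz|\ge|\log t|$ and $\|q-m\|\le t$. These conditions are definable in $(t,\exp z,\exp F,q)$. So there is an arc along which $q\to m$ and $|F-m^Tz|\to\infty$. By (3) and (4), its exponent $a$ satisfies $m^Ta=1$. Then $F-m^Tz=-m^T(z-aF)$ converges, a contradiction.

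For (b), let $\chi(t)$ be the supremum of

$$\min\Big\{\frac{|a^Tq-1|}{1+\|q\|},\ \exp(-\|z-aF\|_\infty)\Big\}$$

over the triples in $\Lambda$ with $F=\log t$, and let $\chi(t)=0$ if there are none. The function $\chi$ is definable. Suppose that it does not tend to $0$. Then there is an arc along which both entries of the minimum are bounded away from $0$. Since $z-aF$ is bounded, this arc has exponent $a$. But then (3) and (4) give $|a^Tq-1|=o(1+\|q\|)$, a contradiction.

Hence $\chi(t)<t^\epsilon$ for some $\epsilon>0$ and all small $t$. If $\|z/F-a\|\le\epsilon$, the second entry is at least $t^\epsilon$, so the first is less than $t^\epsilon=e^{\epsilon F}$. Decreasing $\epsilon$ if necessary gives (b). ∎

Given a sequence $(z^k,F_k)$ and a round gauge $\gamma$, write

$$d^k=z^{k+1}-z^k,\qquad r_k=\gamma(d^k),\qquad D_k=F_k-F_{k+1}.$$

The following assumption is made for the rest of this section. It says that, up to small errors, each step is as efficient as steepest descent at a nearby point.

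**Local Assumption 3.2** *The sequence $F_k$ is nonincreasing and tends to $-\infty$, and $r_k$ is bounded. There are a gradient set $\Lambda$, a number $\epsilon>0$ and numbers $\omega_k\ge0$ with $\sum_{j\ge k}\omega_j=O(e^{\epsilon F_k})$ such that:*

*(A) for every large $k$ with $r_k>\omega_k$ there is a triple $(\tilde z^k,\tilde F_k,q^k)\in\Lambda$, called the witness of step $k$, with $\sigma(q^k)(r_k-\omega_k)\le D_k$;*

*(B) for some $\tau_k\in[0,1]$, the witness satisfies*
$$\tilde z^k=z^k+\tau_kr_k\nu(q^k)+O(e^{\epsilon F_k}),\qquad\tilde F_k=F_k-\tau_kD_k+O(e^{\epsilon F_k});$$

*(C) either $\liminf\|z^k/F_k\|>0$, or $r_k=O(e^{\epsilon F_k})$.*

**Lemma 3.3**

*(a) We have $\sum_{j<k}r_j=O(|F_k|)$, so that $z^k/F_k$ is bounded. For every $\epsilon'>0$ we have $\sum_{j\ge k}r_je^{\epsilon'F_j}=O(e^{\epsilon'F_k})$.*

*(b) If $\liminf\|z^k/F_k\|=0$, then $\sum_kr_k<\infty$.*

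**Proof.** By Lemma 3.1(a), $\sigma(q^k)\ge c$. Hence $r_k\le\omega_k+C\min\{D_k,1\}$. Statement (a) follows from this and from

$$e^{\epsilon'F_k}\min\{D_k,1\}=O(e^{\epsilon'F_k}-e^{\epsilon'F_{k+1}}). \tag{5}$$

For (b), decrease $\epsilon$ so that it also serves in Lemma 3.1(b) with $a=0$. Let $k$ be large with $\|z^k\|\le\epsilon|F_k|/2$. A witness of step $k$ then has $\|\tilde z^k\|\le\epsilon|\tilde F_k|$. So $1\le(1+\|q^k\|)e^{\epsilon\tilde F_k}$, which gives $1/\sigma(q^k)=O(e^{\epsilon F_k})$. Conditions (A) and (C) now yield

$$r_k\le\omega_k+Ce^{\epsilon F_k}\min\{D_k,1\}.$$

By (5), the right hand side is summable over all $k$. Start from a sufficiently large index with $\|z^k\|\le\epsilon|F_k|/4$. By induction, $\|z^k\|\le\epsilon|F_k|/2$ holds at all later indices, and (b) follows. ∎

In the next three results we suppose that $\liminf\|z^k/F_k\|>0$. Among the accumulation points of $z^k/F_k$, choose one, $a$, for which $\gamma(-a)$ is **minimal**. Define

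$$R=1/\gamma(-a),\qquad\bar\nu=-Ra,\qquad m=-R\,\nabla\gamma(\bar\nu).$$

Then $m^Ta=1$, $\sigma(m)=R$ and $\nu(m)=\bar\nu$. Moreover,

$$\sigma(q)\ge R\,a^Tq\ \text{ for all }q,\qquad\text{and}\qquad a^Tq=1,\ \sigma(q)\le R\ \Longrightarrow\ q=m. \tag{6}$$

Indeed, $Ra^Tq=-q^T\bar\nu$, and equality forces $\nu(q)=\bar\nu$ when $q\neq0$.

Our potential function is

$$\psi(z,F)=F-m^Tz,\qquad\psi_k=\psi(z^k,F_k).$$

In the application to Algorithm AS, suppose that $a$ is the indicator vector of an index set $N$. Then $|N|\psi=|N|\log(f-f^*)-\sum_{i\in N}\log x_i$, which is the local Karmarkar potential function.

Put $P_k=D_k-Rr_k$ and $G_k=Rr_k+m^Td^k$. Using Lemma 2.3(a) with $q=m$, we have

$$\psi_k-\psi_{k+1}=P_k+G_k,\qquad0\le G_k\le Cr_k,\qquad\|d^k-r_k\bar\nu\|^2\le Cr_kG_k. \tag{7}$$

Fix $\epsilon$ so small that it serves in (4), in Local Assumption 3.2, and in Lemma 3.1(b) for this $a$. Let

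$$\delta_k=e^{\epsilon F_k},\qquad\hat\omega_k=\omega_k+r_k\delta_k .$$

By Lemma 3.3(a), $\sum_{j\ge k}\hat\omega_j=O(\delta_k)$. Call the index $k$ *regular* if $r_k>2\omega_k$ and $r_k>P_k$.

**Lemma 3.4** *There is $K>0$ such that the following hold for every large $k$ with $\|z^k/F_k-a\|\le\epsilon/2$:*

*(a) if $k$ is regular, then $q^k=O(1)$, $\ a^Tq^k=1+O(\delta_k)$, and $\sigma(q^k)r_k\le D_k+C\hat\omega_k$;*

*(b) $P_k\ge-C\hat\omega_k$;*

*(c) if $\psi_k\le-K$, then $P_k\ge cr_k-C\hat\omega_k$.*

**Proof.** If $k$ is not regular, then $P_k\ge r_k-2(R+1)\omega_k$, so (b) and (c) hold.

Let $k$ be regular. Then $D_k<(R+1)r_k$, so $D_k$ is bounded and $\sigma(q^k)\le2(R+1)$. By (B), the witness lies within a bounded distance of $(z^k,F_k)$. Thus Lemma 3.1(b) applies to it, and (a) follows from that lemma and (A). In particular,

$$P_k\ge(\sigma(q^k)-R)r_k-C\hat\omega_k .$$

By (6), $\sigma(q^k)\ge R-C\delta_k$, which gives (b).

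If $K$ is large and $\psi_k\le-K$, then Lemma 3.1(a) shows that $q^k$ is bounded away from $m$. Since $q^k$ is bounded and $a^Tq^k=1+o(1)$, compactness and (6) give $\sigma(q^k)\ge R+c$. This proves (c). ∎

**Theorem 3.5** *We have $z^k/F_k\to a$ and $\sum_k(|P_k|+G_k)<\infty$. In particular, $\psi_k$ has a finite limit $\psi^*$.*

**Proof.** Let $k_0$ run through a subsequence along which $z^k/F_k\to a$. Consider any $k>k_0$ such that

$$\|z^j/F_j-a\|\le\epsilon/2\quad\text{for }k_0\le j<k. \tag{8}$$

Below, sums are over $k_0\le j<k$, and $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k$.

The minimality of $\gamma(-a)$ gives $|F_k|-R\gamma(z^k)\le o(|F_k|)$. By the triangle inequality for $\gamma$,

$$\sum P_j\le\big(|F_k|-R\gamma(z^k)\big)-\big(|F_{k_0}|-R\gamma(z^{k_0})\big)\le o(|F_k|).$$

Together with Lemma 3.4(b), this yields

$$\sum|P_j|=o(|F_k|). \tag{9}$$

Next we estimate $\sum G_j$. Let $i$ be the last index in $[k_0,k)$ with $\psi_i>-K$. Since $\psi_{k_0}=o(|F_{k_0}|)$, relations (7) and (9) show that the terms with $j<i$ contribute at most $\psi_{k_0}+K+\sum|P_j|=o(|F_k|)$. The term $G_i$ is bounded. For $j>i$, and for all $j$ if there is no such $i$, Lemma 3.4(c) gives $G_j\le Cr_j\le C(|P_j|+\hat\omega_j)$. Hence $\sum G_j=o(|F_k|)$.

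Now

$$z^k-aF_k=z^{k_0}-aF_{k_0}+\sum(d^j-r_j\bar\nu)+a\sum P_j .$$

By (7), the Cauchy–Schwarz inequality and Lemma 3.3(a),

$$\sum\|d^j-r_j\bar\nu\|\le C\Big(\sum r_j\Big)^{1/2}\Big(\sum G_j\Big)^{1/2}=o(|F_k|).$$

Therefore $\|z^k/F_k-a\|=o(1)$. For large $k_0$, induction shows that (8) holds for all $k>k_0$. The same estimate then gives $z^k/F_k\to a$.

By (7) and Lemma 3.4(b), $\psi_k$ has a limit in $[-\infty,\infty)$. Suppose that the limit is $-\infty$. Then Lemma 3.4(c) applies to all large indices, and (9) gives $\sum r_j=o(|F_k|)$. Hence $F_{k_0}-F_k=\sum(P_j+Rr_j)=o(|F_k|)$. This is impossible when $k_0$ is large and fixed and $k\to\infty$. So the limit is finite, and summability follows from (7) and Lemma 3.4(b). ∎

Theorem 3.5 does not yet control the motion transversal to $a$. To study it, use coordinates in which the first basis vector is $a$ and the others form a basis of $\{w\mid m^Tw=0\}$ that is orthonormal for $\nabla^2\gamma(\bar\nu)$. Write $z=(z_1,w)$ and $q=(q_1,u)$. Then $q_1=a^Tq$, $\ \bar\nu=(-R,0)$ and $\psi=F-z_1$.

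**Lemma 3.6** *Let $p\ge2$. There are numbers $h_k>0$ such that $(w^k,\log h_k)$ satisfies Local Assumption 3.2 in $\mathbb R^{p-1}$, with the Euclidean norm as gauge.*

**Proof.** For a large constant $L$, define

$$h_k=\psi_k-\psi^*+\delta_k+L\sum_{j\ge k}\hat\omega_j,\qquad H_k=h_k-h_{k+1}.$$

By (7) and Lemma 3.4(b),

$$H_k\ge P_k+G_k+L\hat\omega_k\ge|P_k|+G_k+2\hat\omega_k. \tag{10}$$

The middle term is the decrement of $h_k-\delta_k$, which tends to $0$. So $h_k\ge\delta_k>0$ and $h_k\downarrow0$. By (7), the new step lengths $\ell_k=\|w^{k+1}-w^k\|$ satisfy

$$\ell_k^2\le Cr_kH_k. \tag{11}$$

In particular $\ell_k=O(h_k^{1/2})$, which is condition (C).

*The errors.* For a large constant $L'$, let

$$\omega_k'=L'\big(H_kh_k^{-3/4}+r_k\delta_k^{1/4}h_k^{1/4}\big).$$

We have $H_kh_k^{-3/4}\le4(h_k^{1/4}-h_{k+1}^{1/4})$ and $\sum_k r_k\delta_k^{1/4}<\infty$. Hence $\sum_{j\ge k}\omega_j'=O(h_k^{1/4})$, as required. By (11), $\ell_k\le\omega_k'$ in each of the following cases:

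- if $\delta_k>h_k^2$, because $\ell_k\le C(H_kh_k^{-3/4}+r_kh_k^{3/4})$;
- if $H_k>h_k^{3/2}$, because $\ell_k\le CH_k^{1/2}\le CH_kh_k^{-3/4}$;
- if $r_k\le H_k$, because $\ell_k\le CH_k$.

So a new witness is needed only when

$$\delta_k\le h_k^2,\qquad H_k\le h_k^{3/2},\qquad r_k>H_k. \tag{12}$$

By (10), such an index is regular. Let $(\tilde z^k,\tilde F_k,q^k)$ be its old witness. We take $(\tilde w^k,\log h_k,u^k/h_k)$ as the new one.

*Condition (A).* Let $t=\ell_k-C_0G_k/R$. For large $L'$ we have $t\ge\ell_k-\omega_k'$. There is nothing to prove unless $t>0$ and $u^k\ne0$. In that case Lemma 2.3(b) shows that the vector $(d_1^k,\,-tu^k/\|u^k\|)$ has gauge at most $r_k$. Therefore

$$-q_1^kd_1^k+t\|u^k\|\le\sigma(q^k)r_k .$$

By Lemma 3.4(a),

$$t\|u^k\|\le D_k+d_1^k+C\hat\omega_k=P_k+G_k+C\hat\omega_k .$$

This $C$ does not depend on $L$, so the right hand side is at most $H_k$ when $L$ is large. Consequently

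$$\|u^k/h_k\|\,(\ell_k-\omega_k')\le H_k/h_k\le\log h_k-\log h_{k+1}.$$

*Condition (B).* Apply Lemma 2.3(a) with $d=\bar\nu$, followed by Lemma 3.4(a) and (10). This gives

$$r_k\|\nu(q^k)-\bar\nu\|^2\le Cr_k\big(\sigma(q^k)-Rq_1^k\big)\le CH_k. \tag{13}$$

The $w$-component of $\bar\nu$ is zero. So the old condition (B), with (12) and (13), gives $\tilde w^k-w^k=O(h_k^{1/2})$. This is the new condition (B), with $\tau_k=0$.

*The gradient set.* The old condition (B) also gives

$$\psi(\tilde z^k,\tilde F_k)-\psi_k=-\tau_k\big[P_k+r_k(R+m^T\nu(q^k))\big]+O(\delta_k).$$

By (10), (13) and Lemma 2.3(a), this is $O(H_k+\delta_k)$. Also $\psi_k-\psi^*=h_k+O(\delta_k)$. In view of (12), there is a constant $K$ such that the old witness and $h=h_k$ satisfy

$$|\psi(z,F)-\psi^*-h|\le Kh^{3/2},\qquad e^{\epsilon F}+|q_1-1|\le Kh^2,\qquad\|q\|\le K. \tag{14}$$

Let $\Lambda'$ consist of all triples $(w,\log h,u/h)$ that arise from some $h\in(0,1)$ and some $(z,F,q)\in\Lambda$ satisfying (14). It contains the new witnesses. Condition (14) confines $\psi$ to a bounded interval, where it is a definable function of $(\exp z,\exp F)$. So $\Lambda'$ is tame.

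Take an arc of $\Lambda'$ and parametrize it by $h$. By Proposition 2.1(a), it lifts to an arc of $\Lambda$ satisfying (14). By (3), (4) and (14),

$$\dot\psi-u^T\dot w=(\dot F-q^T\dot z)+(q_1-1)\dot z_1=O(h).$$

The function $\psi-\psi^*-h$ is definable and $O(h^{3/2})$, so $\dot\psi=1+O(h^{1/2})$. Thus

$$|1/h-(u/h)^T\dot w|=O(h^{1/2})\cdot(1/h).$$

This is (4) for $\Lambda'$ with $\epsilon=1/4$. ∎

**Theorem 3.7** *Suppose that Local Assumption 3.2 holds, and let $\alpha\in\mathbb R^p$. Then $\alpha^Tz^k$ has a limit in $[-\infty,\infty]$. Unless this limit is $+\infty$,*
$$\sum_k|\exp(\alpha^Tz^{k+1})-\exp(\alpha^Tz^k)|<\infty .$$

**Proof.** We use induction on $p$. If $\liminf\|z^k/F_k\|=0$, the result follows from Lemma 3.3(b). Otherwise $z^k/F_k\to a\ne0$ by Theorem 3.5.

If $\alpha^Ta<0$, the limit is $+\infty$. If $\alpha^Ta>0$, the limit is $-\infty$, and the terms of the series are $O(r_ke^{\epsilon'F_k})$ with $\epsilon'=\alpha^Ta/2$. They are summable by Lemma 3.3(a). If $\alpha^Ta=0$, then either $p=1$ and $\alpha=0$, or $\alpha^Tz^k$ is a linear function of $w^k$. In the latter case we apply Lemma 3.6 and the induction hypothesis. ∎

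## 4 Global convergence proof

We return to Algorithm AS and show that its iterates satisfy the local assumption. Let $z^k=\log x^k$, $F_k=\log\rho_k$, and

$$\Lambda=\{(\log x,\ \log\rho,\ Xs/\rho)\mid x\in\mathcal P^{++},\ \rho=f(x)-f^*>0,\ s\in\hat\partial f(x)\}.$$

The witnesses will be minimizers over balls of intermediate radius, in the spirit of De Giorgi's variational interpolation (see [1]).

**Lemma 4.1** *If $\beta<1/\sqrt2$, then Local Assumption 3.2 holds with this $\Lambda$, with $\gamma=\gamma_\beta$ and with $\omega_k=0$. Moreover, $r_k=1$ for all large $k$, and $\liminf\|z^k/F_k\|>0$.*

**Proof.** The set $\Lambda$ is tame. Along an arc, $x(t)$ and $f(x(t))$ are $C^1$ for small $t$. Applying the subgradient inequality on both sides of $t$ gives $\frac{d}{dt}f(x)=s^T\dot x$, that is, $\dot F=q^T\dot z$. So $\Lambda$ is a gradient set.

At a local minimizer we have $0\in\hat\partial f(x)$. Hence Lemma 3.1(a) shows that

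$$\text{no }x\in\mathcal P^{++}\text{ with }f(x)-f^*\text{ positive and small is a local minimizer.} \tag{15}$$

In particular, $r_k=1$ for large $k$.

Fix a large $k$, and note that $f\ge f(x^{k+1})>f^*$ on $\mathcal E(x^k)$. For $r\in[0,1]$ let

$$\phi(r)=\min\{\log(f(x)-f^*)\mid x\in\mathcal P^{++},\ \gamma(\log x-z^k)\le r\},\qquad\zeta(r)=\phi(r)-F_k+rD_k .$$

The function $\phi$ is nonincreasing, and it is right continuous by lower semicontinuity and compactness. It is definable, since for fixed $k$ it involves $\exp$ and $\log$ only on compact intervals. We have $\zeta(0)=\zeta(1)=0$.

We claim that there is $\tau\in(0,1)$ near which $\phi$ is $C^1$ and at which $\zeta'(\tau)\ge0$ and $|\zeta(\tau)|\le\rho_k$. If $\zeta'\ge0$ just to the right of $0$, any small $\tau$ will do. Otherwise, by Proposition 2.1(b), $\zeta<0$ just to the right of $0$. Let $(0,\bar r)$ be the largest interval on which $\zeta<0$. Right continuity and $\zeta(1)=0$ give $\zeta(\bar r)\ge0$. Since $\phi$ has no upward jumps, $\zeta(r)\to0$ as $r\uparrow\bar r$. So $\zeta'>0$ just to the left of $\bar r$, and we take $\tau$ there.

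Let $\tilde x^k$ attain the minimum that defines $\phi(\tau)$, and put $\tilde z^k=\log\tilde x^k$. By (15), $\gamma(\tilde z^k-z^k)=\tau$. For $x\in\mathcal M$ near $\tilde x^k$,

$$\log(f(x)-f^*)\ge\phi(\gamma(\log x-z^k)),$$

with equality at $\tilde x^k$. The right hand side is $C^1$ there. Hence $(\tilde z^k,\phi(\tau),q^k)\in\Lambda$, where

$$q^k=\phi'(\tau)\nabla\gamma(\tilde z^k-z^k).$$

By Lemma 3.1(a), $q^k\ne0$. It follows that $\sigma(q^k)=-\phi'(\tau)\le D_k$ and $\tilde z^k=z^k+\tau\nu(q^k)$. Together with $|\zeta(\tau)|\le e^{F_k}$, this proves (A) and (B).

To prove (C), let $Y$ be the set of all $x\in\mathcal P^{++}$ such that $f>f^*$ on $\mathcal E(x)$. It is definable and contains the iterates. Define

$$\chi(t)=\sup\{\exp(-\|\log x\|_\infty)\mid x\in Y,\ f(x)\le f^*+t\}.$$

Suppose that $\chi(t)$ does not tend to $0$. Then some sequence $y^j\in Y$ with $f(y^j)\to f^*$ converges to a point $\bar x\in\mathcal P^{++}$. We have $f(\bar x)\le f^*$ and $\bar x\in\mathcal E(y^j)$ for large $j$, which contradicts $y^j\in Y$. Since $\chi$ is definable, it follows that $\chi(t)\le t^\epsilon$ for some $\epsilon>0$ and all small $t$. Taking $t=\rho_k$ gives $\|z^k\|_\infty\ge\epsilon|F_k|$. ∎

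The main result now follows.

**Theorem 4.2** *Suppose that Assumption 2.2 holds, that $\beta<1/\sqrt2$, and that Algorithm AS does not stop. Then there are $\theta\in(0,1)$ and $a\in\mathbb R^n$ with $\sum_i(1-\theta^{a_i})^2=\beta^2$ such that the following statements hold.*

*(a) The sequence $\rho_k/\theta^k$ has a finite positive limit, and $x_i^{k+1}/x_i^k\to\theta^{a_i}$ for every $i$. In particular, $x_i^k=\rho_k^{a_i+o(1)}$.*

*(b) Every monomial $\rho_k^{\alpha_0}\prod_i(x_i^k)^{\alpha_i}$ with real exponents has a limit in $[0,\infty]$. Either $\|x^k\|\to\infty$, or $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to a feasible point $x^*$.*

*(c) There are $\tilde x^k\in\mathcal E(x^k)$ and $\tilde s^k\in\hat\partial f(\tilde x^k)$ such that*
$$f(\tilde x^k)\to f^*,\qquad\tilde X^k\tilde s^k\to0,\qquad\liminf_k\tilde s_i^k\ge0\ \text{ for every }i.$$
*If $x^k\to x^*$, then also $\tilde x^k\to x^*$.*

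**Proof.** By Lemma 4.1, the results of Section 3 apply, with $r_k=1$. Put $\theta=e^{-R}$. The vector $\bar\nu=a\log\theta$ satisfies $\gamma_\beta(\bar\nu)=1$, which is the stated equation. Computing the normal to the unit ball at $\bar\nu$ gives

$$\kappa\,m_i=\theta^{a_i}(1-\theta^{a_i})\quad\text{for some }\kappa>0\text{ and all }i. \tag{16}$$

Thus $m_i$ has the sign of $a_i$.

Theorem 3.5 and (7) give $\sum_k|D_k-R|<\infty$ and $d^k\to\bar\nu$, which is (a). They also give $F_k=m^Tz^k+\psi^*+o(1)$, so (b) follows from Theorem 3.7.

For (c), use the witnesses, writing $q^k=\tilde X^k\tilde s^k/(f(\tilde x^k)-f^*)$. All large indices are regular, so $a^Tq^k\to1$, while $\sigma(q^k)\le D_k\to R$. By (6), $q^k\to m$. Since $0<f(\tilde x^k)-f^*\le\rho_k$, we get $\tilde X^k\tilde s^k\to0$. If $a_i>0$, then $\tilde s_i^k>0$ for large $k$. If $a_i\le0$, then $|\tilde s_i^k|\le C\rho_k/x_i^k\to0$ by (a).

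Finally, suppose that $x^k\to x^*$, so that $a\ge0$. If $a_i>0$, both $x_i^k$ and $\tilde x_i^k$ tend to $0$. If $a_i=0$, then $\log(\tilde x_i^k/x_i^k)=\tau_k\nu(q^k)_i\to0$. ∎

Statement (c) is the KKT condition for (1) in asymptotic form (compare [2]), and it needs no constraint qualification. If $f$ and $\mathcal M$ are convex, it gives $f^*=\inf_{\mathcal P^{++}}f$, by passing to the limit in $f(x)\ge f(\tilde x^k)+(\tilde s^k)^T(x-\tilde x^k)$.

## 5 Convergence of the dual estimates

In this section the hypotheses of Theorem 4.2 remain in force, and the data are smooth. Specifically, $\mathcal M=\{x\mid g(x)=0\}$, the functions $f$ and $g$ are $C^1$ on $\mathbb R^n$, and the Jacobian $J(x)$ of $g$ has full row rank on $\mathcal P^{++}$. The rank condition is automatic when every equation has its own slack variable.

A *KKT multiplier* at $x^*$ is a pair $(y,s)$ with

$$\nabla f(x^*)=J(x^*)^Ty+s,\qquad s\ge0,\qquad X^*s=0 .$$

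The *Mangasarian–Fromovitz condition* holds at $x^*$ if $J(x^*)^Ty+s=0$, $s\ge0$ and $X^*s=0$ imply $(y,s)=0$.

**Theorem 5.1** *For large $k$, subproblem (2) has Lagrange multipliers $y^k$ and $\lambda_k$, that is,*
$$s^k\equiv\nabla f(x^{k+1})-J(x^{k+1})^Ty^k=\lambda_k(X^k)^{-2}(x^k-x^{k+1}).$$
*They satisfy*
$$X^{k+1}s^k/\rho_{k+1}\to m. \tag{17}$$
*If $x^k\to x^*$ and the Mangasarian–Fromovitz condition holds at $x^*$, then the dual estimates $(y^k,s^k)$ converge to a KKT multiplier $(y^*,s^*)$ at $x^*$.*

**Proof.** Let $v^k=(X^k)^{-2}(x^k-x^{k+1})$ and $p^k=X^{k+1}v^k$. By Theorem 4.2(a) and (16), $p^k\to\kappa m$, so $a^Tp^k\to\kappa>0$.

The Fritz John conditions for (2) read $\mu\nabla f(x^{k+1})-J(x^{k+1})^Ty=\lambda v^k$. Here $(\mu,\lambda)\neq0$ by the rank condition. Every vector $\nabla f(x^{k+1})-J(x^{k+1})^Ty'$ belongs to $\hat\partial f(x^{k+1})$. So if $\mu=0$, then $\nabla f(x^{k+1})+tv^k\in\hat\partial f(x^{k+1})$ for all $t$. Letting $t\to\infty$ in Lemma 3.1(b) gives $|a^Tp^k|\le\rho_{k+1}^\epsilon\|p^k\|$, which is false for large $k$. We may therefore take $\mu=1$.

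Now apply Lemma 3.1(b) to $q=(\lambda_k/\rho_{k+1})p^k$. It gives $\lambda_k/\rho_{k+1}\to1/\kappa$, which proves (17).

Thus $s_i^k=(m_i+o(1))\rho_{k+1}/x_i^{k+1}$. By Theorem 4.2, this tends to $0$ if $a_i\le0$, and it has a limit in $[0,\infty]$ if $a_i>0$. If $(y^k,s^k)$ were unbounded, normalizing it and passing to a limit would contradict the Mangasarian–Fromovitz condition. So $s^k\to s^*\ge0$, and $X^*s^*=0$ by (17). The same condition implies that $J(x^*)$ has full row rank, so $y^k$ converges too. ∎

For $g(x)=Ax-b$ with $A$ of full row rank, the Mangasarian–Fromovitz condition follows from $\mathcal P^{++}\ne\emptyset$. In this case more can be said.

**Theorem 5.2** *Let $g(x)=Ax-b$, and suppose that the iterates are bounded. Then $(x^k,y^k,s^k)$ converges to a KKT triple $(x^*,y^*,s^*)$, and the following statements hold.*

*(a) $\theta\le1-\beta/\sqrt n$.*

*(b) Let $N=\{i\mid s_i^*>0\}$. Every KKT multiplier $(y,s)$ at $x^*$ has $s_i=0$ for $i\notin N$, and $(y^*,s^*)$ is the unique one that maximizes $\sum_{i\in N}\log s_i$.*

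*(c) If $f$ is $C^2$, then $d^T\nabla^2f(x^*)d\ge0$ whenever $Ad=0$ and $d_i=0$ for all $i$ with $x_i^*=0$.*

**Proof.** Convergence follows from Theorems 4.2 and 5.1. Since $x^k$ and $s^k$ are bounded, Theorem 4.2(a) and (17) give $0\le a_i\le1$. Hence $\beta^2\le n(1-\theta)^2$, which is (a).

For $i\in N$, (17) gives $x_i^k/\rho_k\to m_i/s_i^*>0$. So $a_i=1$, and by (16) the weights $m_i$, $i\in N$, are all equal. For $i\notin N$ we have $x_i^k/\rho_k\to\infty$. If $(y,s)$ is any KKT multiplier, then $(s-s^*)^T(x^k-x^*)=0$, that is, $s^Tx^k=(s^*)^Tx^k$. Divide by $\rho_k$ and let $k\to\infty$. We obtain $s_i=0$ for $i\notin N$ and $\sum_{i\in N}s_i/s_i^*=|N|$. The arithmetic-geometric mean inequality now gives (b).

For (c), let $t_k=\rho_k^{1/4}$. Then $x^k\pm t_kd\in\mathcal E(x^k)$ for large $k$, so

$$f(x^k+t_kd)+f(x^k-t_kd)-2f(x^k)\ge-2\rho_k .$$

Divide by $t_k^2$ and pass to the limit. ∎

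**Corollary 5.3** *Let $f$ be a convex quadratic function with Hessian $Q$, let $g(x)=Ax-b$, and let $\beta<1/\sqrt2$. Suppose that the optimal set $\mathcal S$ of (1) is nonempty, but not necessarily bounded. Then $x^k$ converges to a point in the relative interior of $\mathcal S$, and $(x^*,s^*)$ is maximally complementary.*

**Proof.** For every feasible $x$ we have $f(x)\ge f(x^{k+1})+(s^k)^T(x-x^{k+1})$. By (17), $(s^k)^Tx^{k+1}=O(\rho_k)$. Moreover, $s_i^k=\rho_k^{1-a_i+o(1)}$ if $a_i>0$, and $|s_i^k|\le\rho_k^{1-o(1)}$ otherwise. It follows that $f^*$ is the optimal value.

For $x\in\mathcal S$ the same inequality gives $(s^k)^Tx\le C\rho_k$, which forces $x_i=0$ whenever $a_i>0$. Let $B$ be the set of indices $i$ with $x_i>0$ for some $x\in\mathcal S$. Then $a_i\le0$, and so $x_i^k\ge\rho_k^{o(1)}$, for all $i\in B$.

Fix $\bar x\in\mathcal S$. Both terms in

$$\rho_k=\nabla f(\bar x)^T(x^k-\bar x)+\tfrac12(x^k-\bar x)^TQ(x^k-\bar x)$$

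are nonnegative. The set $\mathcal S$ consists of the feasible $x$ with $\nabla f(\bar x)^T(x-\bar x)=0$ and $Q(x-\bar x)=0$. By Hoffman's theorem [11], the distance to a nonempty polyhedron is at most a constant times the constraint violation. So there are $\hat x^k\in\mathcal S$ with $x^k-\hat x^k=O(\rho_k^{1/2})$.

Let $x'=x^{k+1}-(\hat x^{k+1}-\hat x^k)$. Then $Ax'=b$, $\ f(x')=f(x^{k+1})$ and $x'-x^k=O(\rho_k^{1/2})$, and $x'$ agrees with $x^{k+1}$ outside $B$. By (15), $\|(X^k)^{-1}(x'-x^k)\|\ge\beta$. Hence

$$\|(X_B^k)^{-1}(x_B^{k+1}-x_B^k)\|\le\|(X_B^k)^{-1}(x_B'-x_B^k)\|\le\rho_k^{1/2-o(1)} .$$

The right hand side is summable, so $x_B^k$ has a finite positive limit. The other components are $O(\rho_k^{1/2})$. Thus $x^*$ is optimal and has support $B$. By Theorem 5.2(b), $s^*$ also has maximal support. ∎

## 6 Nonconvergence for larger radii

When $\beta>1/\sqrt2$, the best way to reduce a product $x_1x_2$ within the Dikin ellipsoid is to reduce its factors unequally. The following example uses this to make the iterates alternate between two rays.

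**Theorem 6.1** *Let $\beta\in(1/\sqrt2,1)$ and $\mathcal M=\mathbb R^3$. There are a nonnegative quartic polynomial $f$ and a nonempty open set of starting points from which every sequence generated by Algorithm AS is infinite and bounded, but does not converge.*

**Proof.** We have $(1-\beta/\sqrt2)^2-(1-\beta^2)/2=(\beta-1/\sqrt2)^2>0$. So we can choose $\beta'\in(1/\sqrt2,\beta)$ with

$$\eta\equiv(1-\beta'^2)/2<(1-\beta/\sqrt2)^2 .$$

Since $\eta<1/4$, there are $0<u<v$ with $u+v=1$ and $uv=\eta$. They satisfy $(1-u)^2+(1-v)^2=\beta'^2$. Let $\mu=\sqrt{v/u}$, and choose $b>1$ with $\beta'^2+(b-1)^2<\beta^2$. Define

$$f(x)=\big[(x_2-\mu x_1)^2+(x_3-1)^2\big]\big[(x_1-\mu x_2)^2+(x_3-b)^2\big]+x_1^2x_2^2 .$$

Let $L_1$ and $L_2$ be the rays in the positive orthant on which the first and the second bracket vanish. Multiplying the coordinates by $(v,u,b)$ maps $L_1$ to $L_2$, and multiplying them by $(u,v,1/b)$ maps $L_2$ to $L_1$. Both moves have scaled length less than $\beta$, and both multiply $x_1x_2$ by $\eta$.

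For $x>0$ write $t=(x_1x_2)^{1/2}$, and call $x$ *good* if $f(x)<(1-\beta)^{-4}t^4$. The good points form an open set containing both rays. One of the two brackets is always at least $(b-1)^2/4$, so at a good point the other is $O(t^4)$. For small $t$, a good point is therefore *close* to exactly one ray. By this we mean that it agrees, up to factors $1+O(t)$ in each coordinate, with the point of that ray that has the same $t$.

Let $x^k$ be good with $t_k$ small. Then $\mathcal E(x^k)$ contains the point of the other ray at which $x_1x_2=\eta t_k^2$. Hence

$$t_{k+1}^4\le f(x^{k+1})\le\eta^2t_k^4<f(x^k).$$

Since $t_{k+1}\ge(1-\beta)t_k$, the point $x^{k+1}$ is good, and $t_{k+1}\le\sqrt\eta\,t_k$.

Suppose that $x^{k+1}$ is close to the same ray as $x^k$. Then both $x_1^{k+1}/x_1^k$ and $x_2^{k+1}/x_2^k$ are at most $\sqrt\eta+O(t_k)<1-\beta/\sqrt2$. This contradicts $x^{k+1}\in\mathcal E(x^k)$. So, from any good starting point with small $t$, the iterates alternate between the two rays and $t_k\to0$. They accumulate at $(0,0,1)$ and at $(0,0,b)$. ∎

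## Concluding Discussion

For analytic data, convergence of bounded AS iterates depends on the shape of the Dikin ellipsoid in logarithmic coordinates. Once that shape is strongly convex, the problem needs no convexity, linearity or nondegeneracy. Once it is nonconvex, convergence fails for a quartic polynomial on the orthant.

Three questions remain. The first is the case $\beta=1/\sqrt2$. There the logarithmic ellipsoid has boundary points of zero curvature, and Lemma 2.3 is not available. The second is to extend the analysis to steps that minimize only a quadratic model of a general function, for which condition (A) of Local Assumption 3.2 is no longer automatic. The third is quantitative: our rates are asymptotic, and the proof does not bound the number of iterations before they take effect.

## Appendix

We prove here the two geometric lemmas of Section 2.

**Proof of Lemma 2.3.** The function $\Gamma=\gamma^2/2$ is $C^1$. Away from $0$, its Hessian $\nabla\gamma\nabla\gamma^T+\gamma\nabla^2\gamma$ is continuous, positive definite and homogeneous of degree $0$. So it lies between two positive multiples of the identity. For $\nu=\nu(q)$ and $\gamma(d)=1$,

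$$\Gamma(d)-\Gamma(\nu)-\nabla\Gamma(\nu)^T(d-\nu)=1-\nabla\gamma(\nu)^Td=1+q^Td/\sigma(q).$$

Taylor's formula now gives (a).

For (b) we may assume $\gamma(d)=1$, by homogeneity. By (a), $1-\lambda\ge c|w|^2$, while the hypothesis gives $C_0(1-\lambda)\le|w|$. So for large $C_0$, the vectors $w$ and $w'$ are small and $\lambda\in[1/2,1]$. For small $\xi\in W$,

$$\gamma(\lambda\bar\nu+\xi)=\lambda+|\xi|^2/(2\lambda)+O(|\xi|^3).$$

Also $|w|^2-|w'|^2\ge C_0(1-\lambda)|w|\ge cC_0|w|^3$. Therefore

$$\gamma(\lambda\bar\nu+w')-\gamma(d)\le(C-cC_0/2)\,|w|^3,$$

which is nonpositive for large $C_0$. ∎

**Proof of Lemma 2.4.** The set is compact, definable and diffeomorphic to a ball, and it contains $0$ in its interior. We show that the Hessian of $\varphi(d)=\frac12\|\exp d-\mathbf 1\|^2$ is positive definite on every tangent hyperplane of its boundary. The set is then locally convex, and hence convex by Tietze's theorem that closed, connected, locally convex sets are convex [20]. Its gauge is smooth by the implicit function theorem. On a tangent hyperplane, the Hessian of the gauge is a positive multiple of that of $\varphi$, so the gauge is round.

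Let $d$ be a boundary point and put $v=\mathbf 1-\exp d$, so that $\|v\|=\beta$. For a tangent vector $w\ne0$, put $y_i=(1-v_i)w_i$, and normalize so that $\|y\|=1$. Then $v^Ty=0$ and

$$w^T\nabla^2\varphi(d)w=1-\sum_i\frac{v_i}{1-v_i}\,y_i^2 .$$

This is positive if $v_i<1/2$ for all $i$.

Otherwise we may suppose that $v_1\ge1/2$. Put $b=(\beta^2-v_1^2)^{1/2}<1/2$. Then $v_i\le b$ for $i\ge2$, and $v^Ty=0$ gives $y_1^2\le b^2/\beta^2$. Hence

$$\sum_i\frac{v_i}{1-v_i}\,y_i^2\le\frac{b^2}{\beta^2}\,\frac{v_1}{1-v_1}+\frac{v_1^2}{\beta^2}\,\frac b{1-b}=\frac{bv_1}{\beta^2}\Big(\frac b{1-v_1}+\frac{v_1}{1-b}\Big)<1 .$$

The last inequality holds because $2bv_1\le\beta^2$ and $v_1+b\le\sqrt2\,\beta<1$. ∎
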